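# How Much Is Partial External Data Worth? The Sample Complexity of Adjustment Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

An adjustment pair recovers a causal effect from a selection-biased sample and an unbiased table of some of the covariates. We ask how much the table reduces the number of biased observations required. For discrete covariates and bounded outcomes, we determine the minimax error up to constant factors, for every sample size and every table that omits at least one covariate. In the worst case, the value of the table is governed by one number $s$: the number of strata in each of its cells, times the factor by which selection can oversample a cell. If $s\ge\log^2 n$, the rate is the same as with no table. If $s$ is bounded, a corrected weighting estimator is consistent with $n^{1+o(1)}$ strata, against $o(n\log n)$ without the table. The gain is available even when inserting the table into the adjustment formula would introduce bias.

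## Introduction

Observational studies are often affected by *confounding*, because treatment is not randomized, and by *selection*, because participation is not. Correa, Tian, and Bareinboim (2018) characterized when covariate adjustment removes both biases. Their solution is a pair of sets $(\mathbf Z,\mathbf Z^{\mathbf T})$. One stratifies on $\mathbf Z$, takes the distribution of $\mathbf Z^{\mathbf T}\subseteq\mathbf Z$ from an external source, and estimates the rest from the biased sample. They also point out a practical obstacle: the strata can be so numerous that many contain almost no data.

External data might ease this obstacle too. Consider a hospital study that adjusts for age, district, occupation and a few diagnoses. The census tabulates the first three exactly, so it resolves most of the stratification. Does the study need fewer patients as a result? How many diagnoses can be missing from the census before the advantage disappears? And if the diagram forbids putting the census distribution of occupation into the formula, is that distribution of any use?

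These questions concern the space between having no external data and having all of it, which is the space adjustment pairs were designed for. To our knowledge they have not been studied. Our contributions are:

1. **(Statistical Characterization)** We give an explicit formula for the minimax error of an adjustment pair, valid for each individual table. It reveals a threshold at $s\asymp\log^2 n$. In the worst case, $2\log_2\log n$ binary covariates missing from the table erase its whole advantage in rate.

2. **(Value of Inadmissible Data)** We show that the worst-case rate depends on which covariates are measured externally, and not on which of them the diagram admits into $\mathbf Z^{\mathbf T}$.

3. **(Optimal Procedure)** We attain the rate by a polynomial correction of both the propensity weights and the selection weights.

The proofs are in the Appendix.

## Definitions and Related Work

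Let $X$ be a treatment, $Y\in[0,1]$ an outcome, and $S$ the indicator of entry into the sample. Fix a treatment value $x$. Write $P$ for the population distribution and $Q=P(\cdot\mid S=1)$. Covariates take finitely many values, and logarithms are natural.

### Adjustment Pairs

**Definition 1 (Admissible Pair; Correa, Tian, and Bareinboim 2018).** *A pair $(\mathbf Z,\mathbf Z^{\mathbf T})$ with $\mathbf Z^{\mathbf T}\subseteq\mathbf Z$ is admissible in a diagram $G$ when:*

*(a) $\mathbf Z$ contains no descendant, in $G_{\overline X}$, of a node other than $X$ on a causal path from $X$ to $Y$;*

*(b) $\mathbf Z\cup\{S\}$ blocks every non-causal path between $X$ and $Y$;*

*(c) $\mathbf Z^{\mathbf T}$ d-separates $S$ from $Y$ once the first edge of each causal path from $X$ to $Y$ is deleted.*

Their Theorem 1 shows that admissibility is necessary and sufficient for the following identity to hold in every compatible model, where $w$ ranges over the values of $\mathbf W:=\mathbf Z^{\mathbf T}$:

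$$P(y\mid do(x))=\sum_w P(w)\sum_z Q(z\mid w)\,Q(y\mid x,z).\tag{1}$$

They also prove that an inverse probability weighting estimator, IPWS, is consistent when its two weight models are correctly specified.

### Adjustment with Many Strata

The closest results concern $n$ observations and $d$ strata, without selection. Zeng et al. (2024) showed that the standard estimators have worst-case bias of order $\min\{1,d/n\}$. They also proved a minimax lower bound, which Tan and Syrgkanis (2026) matched. The resulting root mean squared error is of order

$$n^{-1/2}+\rho_0,\qquad \rho_0=\min\{1,\ d/(n\log n)\}.\tag{2}$$

Zeng et al. also discuss a completely known covariate distribution. Ma et al. (2022) study Chebyshev-corrected weights in off-policy evaluation, where the target weight of every category is known. Colnet et al. (2022) give a finite-sample analysis of selection weighting for randomized trials. None of these gives the minimax rate when a table constrains only sums of stratum probabilities, and only up to selection. Equation (2) will be the case of our theorem in which the table has one cell.

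We use the method of polynomial approximation and moment matching (Jiao et al. 2015; Wu and Yang 2016). The form of our weight correction comes from Wu and Yang (2019) and Ma et al. The one-parameter family used within each stratum adapts that of Zeng et al.

The main new step is a lower bound in which strata are coupled so that the table's constraints hold surely (Lemma 4). It borrows two ideas from query complexity: a signed measure supported essentially on the squares (Špalek 2008), and the use of exponential decay to remove inputs of large total weight (Bun, Kothari, and Thaler 2018).

## Minimax Error with Partial External Data

Let $\mathbf T$ be the externally measured covariates, with $\mathbf W\subseteq\mathbf T\subsetneq\mathbf Z$. We call the values $w,t,z$ of these sets *groups*, *cells* and *strata*, and write $z\subset t\subset w$ when they agree. There are $k$ cells, each containing $r\ge2$ strata, so $d=kr$.

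The table $p=(p_t)$, with $p_t=P(t)$, is known, and $p_w=\sum_{t\subset w}p_t$. Let $q_w,q_t,q_z$ denote probabilities under $Q$. Put $a_z=Q(X=x,z)$ and $m_z=E_Q[Y\mid x,z]$. Cells and strata of probability zero are ignored. By (1), the mean causal effect is

$$\mu=E[Y\mid do(x)]=\sum_w\frac{p_w}{q_w}\sum_{z\subset w}q_zm_z.\tag{3}$$

**Definition 2 (Minimax Error).** *Fix $0<\epsilon\le1/4$. For $\kappa\ge1$, let $\mathcal Q(p,\kappa)$ consist of the distributions $Q$ of $(X,Y,\mathbf Z)$ with*

$$\epsilon p_t\le q_t\le\kappa p_t\quad\text{for all }t,\qquad a_z\ge\epsilon q_z\quad\text{for all }z.$$

*The minimax error from $n$ independent draws is*

$$\mathcal R(p)=\inf_{\hat\mu}\ \sup_{Q\in\mathcal Q(p,\kappa)}\big(E(\hat\mu-\mu)^2\big)^{1/2}.$$

The two conditions involving $\epsilon$ are overlap assumptions. Since $q_t/p_t=P(S=1\mid t)/P(S=1)$, the parameter $\kappa$ bounds oversampling. Throughout, the constants in $\lesssim$ and $\asymp$ depend on $\epsilon$ alone.

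Every member of this class arises from a causal model in which the pair is admissible.

**Proposition 1 (Realizability).** *There is one diagram $G^*$ in which $(\mathbf Z,\mathbf W)$ is admissible and such that every $p$ and $Q\in\mathcal Q(p,\kappa)$ are generated by some compatible model. If $\mathbf T\ne\mathbf W$, the pair $(\mathbf Z,\mathbf T)$ is not admissible in $G^*$.*

The error is described by an index that can be computed before any biased data are collected.

**Definition 3 (Sparsity Index).** *Let $\ell=\log n$. For a probability $\pi>0$, put*

$$B(\pi)=\min\{\ell,\kappa n\pi\},\qquad \Lambda(\pi)=\frac{\ell}{\log(e\ell/B(\pi))},\qquad g(\pi)=\min\Big\{\kappa\pi,\ \frac{rB(\pi)}{n\Lambda(\pi)^2}\Big\}.$$

*The sparsity index is*

$$\rho(p)=\sum_w\min\Big\{p_w,\ \sum_{t\subset w}g(p_t)\Big\}.\tag{4}$$

We abbreviate $B_t=B(p_t)$, $\Lambda_t=\Lambda(p_t)$ and $B_w=B(p_w)$. Informally, $[0,B_t]$ is the range of expected counts over which a stratum needs correcting, and $\Lambda_t$ is the degree of correction that the sample can support.

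**Theorem 1 (Minimax Error of an Adjustment Pair).** *For every $n\ge3$, $r\ge2$, $\kappa\ge1$ and every table $p$,*

$$\mathcal R(p)\asymp n^{-1/2}+\rho(p).$$

For the hardest table, $r$ and $\kappa$ enter only through their product, the *slack* $s=\kappa r$.

**Corollary 2 (Worst-Case Rate).** *Whichever subset of $\mathbf T$ serves as $\mathbf Z^{\mathbf T}$, we have $\sup_p\mathcal R(p)\asymp n^{-1/2}+\rho^*$, where*

$$\rho^*=\begin{cases}\min\Big\{1,\ \dfrac{d}{n\log n}\Big\}&\text{if } sn\ge d\log n,\\[3mm] \min\Big\{1,\ \dfrac{s}{\log^2n}\,\log^2\dfrac{e\,d\log n}{sn}\Big\}&\text{otherwise.}\end{cases}\tag{5}$$

*The uniform table attains this order.*

At fixed $d$, therefore, dropping one binary covariate from the table has the same effect as doubling the permitted oversampling.

**Corollary 3 (Threshold).**

*(a) If $s\ge\log^2n$, then $\rho^*=\rho_0$ for every $d$.*

*(b) If $d\asymp n\log n$, uniformly consistent estimation is possible if and only if $s=o(\log^2n)$.*

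*(c) If $s$ is bounded, it is possible if and only if $d\le n^{1+o(1)}$.*

The following table compares the orders of the worst-case error.

| External data | $d\asymp n$ | $d\asymp n\log n$ |
|---|---|---|
| None | $1/\log n$ | $1$ |
| $s\ge\log^2n$ | $1/\log n$ | $1$ |
| $s\asymp\log n$ | $1/\log n$ | $(\log\log n)^2/\log n$ |
| $s$ bounded | $(\log\log n)^2/\log^2n$ | $(\log\log n)^2/\log^2n$ |

Correa, Tian, and Bareinboim exhibit a covariate whose external distribution invalidates the adjustment if it is inserted into the formula. Such a distribution can nevertheless decide whether estimation is possible.

**Corollary 4 (Inadmissible Tables Help).** *Take $G^*$ with $\mathbf Z^{\mathbf T}=\emptyset$, $d\asymp n\log n$ and $s=o(\log^2n)$. Without $P(\mathbf t)$, no estimator is uniformly consistent. With it, one is, although $(\mathbf Z,\mathbf T)$ is inadmissible and $P(\mathbf t)$ does not appear in the estimand.*

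## Polynomially Corrected Weighting

With saturated models, IPWS divides by two counts: the number of units in a group, and the number of treated units in a stratum. We replace each reciprocal $1/j$ by a function that compensates for empty groups and strata.

For $0<B\le\ell$, let $\Lambda=\ell/\log(e\ell/B)$ and $L=\lfloor\Lambda/25\rfloor$. Let $f_B$ be the polynomial of degree $L$ given by the Fejér kernel,

$$f_B(B\sin^2\theta)=\frac{\sin^2((L+1)\theta)}{(L+1)^2\sin^2\theta}.$$

Then $f_B(0)=1$, and on $[0,B]$,

$$0\le f_B(y)\le1,\qquad yf_B(y)\le B/(L+1)^2.\tag{6}$$

Define $h_B(j)=f_B^{(j)}(0)$. Set $\varphi_B(j)=(1-h_B(j))/j$ for $j\ge1$, and $\varphi_B(0)=0$. Thus $\varphi_B(j)=1/j$ whenever $j>L$.

Take three disjoint batches of observations, with independent Poisson sizes of mean $\nu=n/6$. Record the following:

- From the first batch, the number $J_w$ of units in group $w$.
- From the second, the number $N_z$ of units in stratum $z$.
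- From the third, the number $A_z$ of units in $z$ with $X=x$, and the sum $Y_z^+$ of their outcomes.

The estimator is

$$\hat\mu=\sum_wp_w\,\varphi_{B_w}(J_w+1)\sum_{t\subset w}\sum_{z\subset t}N_z\,\varphi_{B_t}(A_z)\,Y_z^+,\tag{7}$$

clipped to $[0,1]$. If the batch sizes total more than $n$, output $0$.

**Theorem 5 (Error of the Corrected Estimator).** *For every $Q\in\mathcal Q(p,\kappa)$, we have $E(\hat\mu-\mu)^2\lesssim n^{-1}+\rho(p)^2$.*

Only the admissible margin $p_w$ is used as a weight in (7). The rest of the table selects the polynomials. This is how inadmissible data help without changing the estimand.

## Conclusions

We determined the minimax error of an adjustment pair for every partial table (Theorem 1) and attained it by corrected weighting (Theorem 5). The diagram decides which external margins may serve as weights. The slack decides their worst-case statistical value, and the improvement in rate ends by $s=\log^2n$.

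These are statements about rates, and the constants in (7) are not tuned for practice. We assume an exact table and a known bound $\kappa$. Our lower bound does not cover $\mathbf T=\mathbf Z$. A diagram implying more independences than $G^*$ may permit faster estimation.

## Appendix

### Proof for Proposition 1

Let $\mathbf Z'=\mathbf Z\setminus\mathbf W$, and let $U_1,U_2$ be independent uniform latent variables. The diagram $G^*$ has a complete acyclic graph on $\mathbf W$, arrows from $\mathbf W$ to $\mathbf Z',X,Y,S$, and

$$S\leftarrow U_1\to\mathbf Z'\leftarrow U_2\to Y,\qquad \mathbf Z'\to X\to Y.$$

Condition (a) is immediate. Condition (b) holds because every non-causal path leaves $X$ through a parent, which lies in $\mathbf Z$. For (c), a path meeting $\mathbf W$ is blocked at its first node there. Any other path has a collider in $\mathbf Z'\cup\{X\}$, which has no descendant in $\mathbf W$. Conditioning on a member of $\mathbf Z'$ opens the displayed path from $S$ to $Y$, so $(\mathbf Z,\mathbf T)$ is inadmissible if $\mathbf T\neq\mathbf W$.

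Given $p$ and $Q$, draw $\mathbf W$ from $(p_w)$ and set $S=1$ when $U_1\le q_w/(\kappa p_w)$. Use $(\mathbf W,U_2)$ to generate $\mathbf Z^*$ with law $Q(\mathbf z'\mid w)$. When $U_1\le q_w/(\kappa p_w)$, set $\mathbf Z'=\mathbf Z^*$. Otherwise, use $(\mathbf W,U_1)$ to generate $\mathbf Z'$ so that $P(t,S=0)=p_t-q_t/\kappa\ge0$.

Finally, draw $X$ from $Q(\cdot\mid\mathbf W,\mathbf Z')$ and $Y$ from $Q(\cdot\mid X,\mathbf W,\mathbf Z^*)$. The population table is $p$, and the law given $S=1$ is $Q$. ∎

### Proof for Theorem 5

#### Lemmas

**Lemma 1 (Growth).** *If $f$ has degree at most $L$ and $|f|\le1$ on $[0,B]$, then for complex $\zeta$ with $|\zeta|\ge B$,*

$$|f(\zeta)|\le(6|\zeta|/B)^L\le e^{2L|\zeta|/B}.$$

*Proof.* Bernstein's classical inequality says that a polynomial of degree at most $L$, bounded by $1$ on $[-1,1]$, is bounded by $(a+b)^L$ on the ellipse with foci $\pm1$ and semi-axes $a\ge b$. The ellipse through $2\zeta/B-1$ has $a\le2|\zeta|/B+1\le3|\zeta|/B$. Finally, $6u\le e^{2u}$ for $u\ge1$. ∎

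**Lemma 2 (Correction).** *Let $J$ be Poisson with mean $y$, and suppose $y\le B$ or $B=\ell$. Put $\delta=Eh_B(J)$ and $\Gamma=n^{1/5}$. Then*

$$|\delta|\le1,\qquad y|\delta|\lesssim B/\Lambda^2,\qquad Eh_B(J)^2\le\Gamma e^{-y/2}.$$

*Proof.* Taylor's formula gives $\delta=e^{-y}f_B(y)$. For $y\le B$, the first two claims follow from (6). For $y>B=\ell$, we have $\Lambda=\ell$, and Lemma 1 gives $|\delta|\le e^{-y/2}$. Hence $y|\delta|\lesssim1/y\le B/\Lambda^2$.

Cauchy's estimate on the circle $|\zeta|=B$ gives $|h_B(j)|\le j!\,6^LB^{-j}$. Since $j!\le L^j$ for $j\le L$,

$$Eh_B(J)^2\le e^{-y}36^L\sum_{j\le L}(yL/B^2)^j\le e^{-y}36^L(1+yL/B^2)^L.$$

If $y\le B$, this is at most $e^{-y}(72\ell/B)^L\le e^{-y}(e\ell/B)^{5L}\le\Gamma e^{-y}$. If $B=\ell$, it is at most $36^Le^{-y+yL^2/\ell^2}\le\Gamma e^{-y/2}$. ∎

#### Theorem's proof

The batch sizes total more than $n$ with probability at most $2/n$, by Chebyshev's inequality. Clipping cannot increase the error. It therefore suffices to analyze (7) unclipped, with an unlimited supply of observations.

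Put $y_w=\nu q_w$ and

$$\Phi_w=y_w\varphi_{B_w}(J_w+1),\qquad G_z=\varphi_{B_t}(A_z)Y_z^+,\qquad V_w=\sum_{z\subset w}N_zG_z.$$

Then $\hat\mu=\nu^{-1}\sum_w(p_w/q_w)\Phi_wV_w$. By Poisson splitting, the variables $\Phi_w,N_z,G_z$ are all independent.

Lemma 2 applies to $J_w$ and $A_z$, because $y_w\le\kappa np_w$ and $\nu a_z\le\kappa np_t$. Call the resulting values $\delta_w$ and $\delta_z$. We also use the Poisson identity

$$E\Big[\frac{y\,\chi(J+1)}{J+1}\Big]=E[\chi(J)\mathbf 1_{J\ge1}].\tag{8}$$

*Bias.* Since $h_B(0)=1$, we have $E\Phi_w=1-\delta_w$ and $EG_z=m_z(1-\delta_z)$. The absolute bias contributed by group $w$ is thus at most

$$p_w|\delta_w|+2\frac{p_w}{q_w}\sum_{z\subset w}q_z|\delta_z|,$$

which is at most $3p_w$. Lemma 2 and overlap also give

$$p_w|\delta_w|\le\min\Big\{p_w,\frac{y_w|\delta_w|}{\epsilon\nu}\Big\}\lesssim g(p_w),$$

$$\sum_{z\subset t}q_z|\delta_z|\le\min\Big\{\kappa p_t,\sum_{z\subset t}\frac{\nu a_z|\delta_z|}{\epsilon\nu}\Big\}\lesssim g(p_t).$$

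The ratio $g(\pi)/\pi$ is nonincreasing, so $g(p_w)\le\sum_{t\subset w}g(p_t)$. As $p_w/q_w\le1/\epsilon$, the total bias is $\lesssim\rho$.

*Variance.* Fix a group and drop its subscript. From

$$\frac1{(j+1)^2}\le\frac1{(j+1)(j+2)}\min\Big\{2,\ 1+\frac3{j+3}\Big\}$$

we obtain $E[y^2/(J+1)^2]\le\min\{2,1+3/y\}$. Also $E[y/(J+1)]=1-e^{-y}$, so $y/(J+1)$ has variance at most $5/y$. By (8) and Lemma 2, the second moment of $yh_B(J+1)/(J+1)$ is at most $\Gamma ye^{-y/2}$. Consequently,

$$E\Phi^2\lesssim1+\Gamma ye^{-y/2},\qquad \operatorname{Var}\Phi\lesssim y^{-1}+\Gamma ye^{-y/2}.$$

For a stratum, put $v=\nu q_z$. Write $G_z=(1-h_{B_t}(A_z))\bar Y_z$, where $\bar Y_z=Y_z^+/A_z$, or $\bar Y_z=m_z$ if $A_z=0$. Then

$$E(G_z-m_z)^2\le2E[\mathbf 1_{A_z\ge1}/A_z]+2Eh_{B_t}(A_z)^2\lesssim\frac1{1+v}+\Gamma e^{-\epsilon v/2}.$$

It follows that

$$\operatorname{Var}(N_zG_z)\le2v+2(v+v^2)E(G_z-m_z)^2\lesssim v+\Gamma\min\{1,v\}.$$

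Let $\sigma=\sum_{z\subset w}\min\{1,\nu q_z\}$, so that $\sigma\ge\min\{1,y\}$. We have $\operatorname{Var}V\lesssim y+\Gamma\sigma$ and $|EV|\le2y$. Therefore

$$\operatorname{Var}(\Phi V)=E\Phi^2\operatorname{Var}V+(EV)^2\operatorname{Var}\Phi\lesssim y+\Gamma^2\sigma.$$

We have $\sigma_w\le nq_w$. Since $\Lambda_t\le\ell$, we also have

$$\sigma_w\le\sum_{t\subset w}\min\{r,\kappa np_t\}\le n\ell^2\sum_{t\subset w}g(p_t).$$

These two bounds give $\sum_w(p_w/q_w)^2\sigma_w\lesssim n\ell^2\rho$. Hence

$$\operatorname{Var}\hat\mu\lesssim n^{-1}+n^{-3/5}\ell^2\rho\lesssim n^{-1}+n^{-1/2}\rho\lesssim n^{-1}+\rho^2.\qquad∎$$

### Proof for Theorem 1

Theorem 5 gives the upper bound. For the lower bound we construct two priors supported on $\mathcal Q(p,\kappa)$. Independent priors on the strata can overfill a cell, so we first match moments under a hard constraint on total mass.

#### Lemmas

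**Lemma 3 (One Stratum).** *There are absolute constants $C_1,c_1>0$ with the following property. For every integer $M\ge1$, there are finitely supported probability measures $\lambda_0,\lambda_1$ on $[0,\infty)$, with equal moments up to order $M$, such that*

$$\int\frac{d\lambda_1(v)-d\lambda_0(v)}{1+v}\ge c_1,\qquad\int e^{v/(2M)}d\lambda_i(v)\le1+\frac{C_1}M.$$

*Proof.* On the $M+3$ nodes $\{0,1,4,\dots,M^2\}\cup\{2,3\}$, define

$$\omega(v)=\frac{\prod_{v'\ne0}v'}{\prod_{v'\ne v}(v'-v)}.$$

These are proportional to divided-difference weights, so they annihilate polynomials of degree at most $M$. Also $\omega(0)=1$. Partial fractions give

$$\sum_v\frac{\omega(v)}{1+v}=\prod_{v\ne0}\frac v{1+v}\ge\frac12\prod_{j\ge1}(1+j^{-2})^{-1}=\frac{\pi}{2\sinh\pi}>\frac18.$$

For $1\le j\le M$,

$$|\omega(j^2)|=\frac{12}{|j^2-2|\,|j^2-3|}\cdot\frac{(M!)^2}{(M-j)!\,(M+j)!}.$$

The last factor equals $\prod_{i=1}^j\big(1-\frac j{M+i}\big)\le e^{-j^2/(2M)}$. The remaining weights,

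$$|\omega(2)|=3\prod_{j=1}^M|1-2/j^2|^{-1},\qquad|\omega(3)|=2\prod_{j=1}^M|1-3/j^2|^{-1},$$

are bounded uniformly in $M$. Hence $\sum_v|\omega(v)|(1+v)e^{v/(2M)}\le C_1$ for an absolute $C_1$.

The positive and negative parts of $\omega$ have equal mass, which lies in $[1,C_1]$. Normalize them to obtain $\lambda_1$ and $\lambda_0$. The first claim holds with $c_1=1/(8C_1)$. The second follows from $e^a\le1+ae^a$. ∎

**Lemma 4 (Moment Matching under a Budget).** *There are absolute constants $K,c_0>0$ with the following property. For integers $M\ge1$ and $1\le b\le M^2$, let*

$$\Omega=\Big\{u\in[0,\infty)^b:\ |u|:=\sum_iu_i\le KM^2\Big\},\qquad F(u)=\sum_{i=1}^b\frac1{1+u_i}.$$

*There are probability measures $\Pi_0,\Pi_1$ on $\Omega$ that agree on all polynomials of total degree at most $M$ and satisfy $\int F\,d\Pi_1-\int F\,d\Pi_0\ge c_0b$.*

*Proof.* Choose $K\ge8$ with $3e^{C_1-K/4}\le c_1/4$. Let $H$ be a best uniform approximation to $F$ on $\Omega$ of degree at most $M$, and let $\mathcal E$ be its error. Since $0\le F\le b$, we have $\mathcal E\le b$ and $|H|\le2b$ on $\Omega$.

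For $u\ge0$ outside $\Omega$, apply Lemma 1 along the ray through $u$. This gives $|H(u)|\le2b\,e^{2|u|/(KM)}$, and hence

$$|F(u)-H(u)|\le3b\,e^{|u|/(4M)}\le3b\,e^{-KM/4}e^{|u|/(2M)}.$$

Under either product measure $\lambda_i^{\otimes b}$, the mean of $e^{|u|/(2M)}$ is at most $(1+C_1/M)^b\le e^{C_1M}$. Thus

$$\int|F-H|\,d\lambda_i^{\otimes b}\le\mathcal E+c_1b/4.$$

The two product measures give $H$ the same mean, while their means of $F$ differ by at least $c_1b$. Therefore $2\mathcal E\ge c_1b/2$.

By the Hahn–Banach and Riesz theorems, some signed measure on $\Omega$ of norm $1$ annihilates the polynomials of degree at most $M$ and integrates $F$ to $\mathcal E$. Its positive and negative parts each have mass $1/2$. Doubling them proves the lemma with $c_0=c_1/2$. ∎

#### Theorem's proof

The class contains models in which $Y$ is Bernoulli with arbitrary mean and independent of everything else. The usual two-point bound gives $\mathcal R(p)\gtrsim n^{-1/2}$. Since $\rho\le1$, we may assume $\rho\ge n^{-1/2}$ and $n\ge n_0$.

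Put $C_2=2K+4$. Below, $\eta$ is a sufficiently small absolute constant, and $n_0$ is an absolute constant chosen after $\eta$.

*Step 1: scales.* Let $M_t=\lceil2\Lambda_t\rceil\le3\ell$. For $t\subset w$, let $\beta_t$ be the largest integer power of $2$ not exceeding

$$\frac{\eta\,g(p_t)}r\min\Big\{1,\frac{p_w}{\sum_{t'\subset w}g(p_{t'})}\Big\}.$$

Then

$$\sum_{t\subset w}r\beta_t\le\eta p_w,\qquad\sum_tr\beta_t\ge\eta\rho/2,\tag{9}$$

$$r\beta_t\le\eta\kappa p_t,\qquad\beta_tM_t^2\le9\eta B_t/n.\tag{10}$$

For the last inequality, use $M_t\le3\Lambda_t$ if $\Lambda_t\ge1$. Otherwise $M_t\le2$ and $B_t=\kappa np_t$, so it follows from the preceding one. In particular, $\beta_tM_t^2\le\ell/n$.

*Step 2: blocks.* Set aside one *reserve* stratum in each cell. Arrange the other strata into disjoint blocks as follows.

- If $\kappa<2$, form within each cell as many blocks of size $\min\{r-1,M_t^2\}$ as possible. They cover at least $r/4$ of its strata.
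- If $\kappa\ge2$, classify cells by $(\beta_t,M_t)$. In the class $(\beta,M)$, list the non-reserve strata cell by cell. Cut the list into consecutive blocks of size $M^2$, and discard the incomplete last block.

Call a stratum *active* if it lies in a block. Give each stratum the weight $\beta_t$ of its cell, and let $\beta_*$ be the total weight of the active strata.

In the second case, the discarded weight is at most $\sum_{M\le3\ell}M^2\cdot2\ell/n\lesssim\ell^4/n$, because the scales are powers of $2$ not exceeding $\ell/n$. By (9) and $\rho\ge n^{-1/2}$, in both cases

$$\eta\rho/8\le\beta_*\le\eta.\tag{11}$$

Block $j$ has size $b_j$ and parameters $(\beta_j,M_j)$. Assign it the *budget* $\Delta_j=C_2\beta_jM_j^2$. Cell $t$ meets at most $2+r/M_t^2$ blocks. By (10), their budgets total at most

$$19C_2\eta\kappa p_t\le\kappa p_t/2.\tag{12}$$

If $\kappa<2$, this is at most $p_t$. If $\kappa\ge2$, then $\sum_j\Delta_j=C_2\beta_*\le1/2$. In both cases $\sum_j\Delta_j\le1$.

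*Step 3: distributions.* Give each block $j$ a vector $u^j$ in the corresponding set $\Omega$ of Lemma 4. Fix $x'\ne x$. For an active stratum $z$ with weight $\beta$ and coordinate $u_z$, set

$$Q(z,x,Y=1)=\beta,\qquad Q(z,x,Y=0)=\beta u_z,\qquad Q(z,x',Y=0)=\beta(3+u_z).$$

Then $q_z=\beta(4+2u_z)$, the propensity lies in $[1/4,1/2]$, and

$$q_zm_z=2\beta\Big(1+\frac1{1+u_z}\Big)\le4\beta.\tag{13}$$

The mass of block $j$ is at most $\beta_j(4b_j+2KM_j^2)\le\Delta_j$.

Let $D_t$ be the law on the reserve stratum of $t$ under which $Y=0$ and $X$ is uniform on $\{x,x'\}$. Let $D=\sum_tp_tD_t$. Complete $Q$ as follows.

- If $\kappa<2$, fill each cell up to mass $p_t$ with a multiple of $D_t$.
- If $\kappa\ge2$, add $(1-\alpha)D$, where $\alpha\le C_2\beta_*\le1/2$ is the total active mass. By (12), $p_t/2\le q_t\le p_t+\kappa p_t/2\le\kappa p_t$.

Thus $Q\in\mathcal Q(p,\kappa)$ for every choice of the vectors. Under prior $i\in\{0,1\}$, draw the vectors independently from the measures $\Pi_i$ of Lemma 4.

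*Step 4: indistinguishability.* We can write

$$Q=Q_0+\sum_j\Delta_jQ_j,$$

where $Q_0$ is a fixed nonnegative measure and $Q_j$ is a probability law depending affinely on $u^j$ alone. Here $\Delta_jQ_j$ consists of the masses in block $j$, together with its unspent budget spread according to $D_t$ or $D$, as the case requires.

Reveal to the estimator the mixture label of each observation. The labels have the same law under both priors. Given the labels, observations with different labels are independent. The probability of any sequence of at most $M_j$ observations with label $j$ is the prior mean of a polynomial of degree at most $M_j$, so it is the same under both priors.

The total variation distance between the two laws of the data is therefore at most

$$\sum_j\Pr\{\mathrm{Bin}(n,\Delta_j)>M_j\}\le\sum_j\frac{(n\Delta_j)^{M_j+1}}{(M_j+1)!}\le\sum_jn\Delta_j\Big(\frac{en\Delta_j}{M_j}\Big)^{M_j}.$$

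Take a cell $t$ meeting block $j$, and put $\xi=e\ell/B_t\ge e$. By (10) and $M_j\ge2\ell/\log\xi$,

$$\frac{en\Delta_j}{M_j}\le\frac{9e^2C_2\eta}2\cdot\frac{\log\xi}\xi\le\xi^{-3/4}.$$

The $M_j$-th power of this quantity is at most $n^{-3/2}$. So the distance is at most $n^{-1/2}\le1/4$.

*Step 5: separation.* Let $\mu'=\sum_zq_zm_z$. By (13), $\mu'=\sum_j2\beta_j(b_j+F(u^j))$. Its two prior means differ by at least $2c_0\beta_*$. Under either prior, its variance is at most

$$\sum_j(\beta_jb_j)^2\le\beta_*\ell/n.$$

By (11), $\rho\ge n^{-1/2}$ and Chebyshev's inequality, $\mu'$ lies within $c_0\beta_*/4$ of its prior mean with probability at least $7/8$.

If $\kappa<2$, then $q_w=p_w$ and $\mu=\mu'$. If $\kappa\ge2$, then $q_w=(1-\alpha)p_w+\alpha_w\ge p_w/2$, where $\alpha_w$ is the active mass in $w$. By (9) and (13), $\sum_{z\subset w}q_zm_z\le4\eta p_w$. Hence

$$|\mu-\mu'|\le8\eta\sum_w|p_w-q_w|\le16\eta\alpha\le16\eta C_2\beta_*\le c_0\beta_*/4.$$

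Given any estimator, guess the prior whose mean of $\mu'$ is nearer to the estimate. By Step 4, the two error probabilities of this test sum to at least $3/4$. The guess is correct whenever $\mu'$ is within $c_0\beta_*/4$ of its prior mean and $|\hat\mu-\mu|<c_0\beta_*/2$.

Under one of the priors, therefore, $|\hat\mu-\mu|\ge c_0\beta_*/2$ with probability at least $1/4$. This gives $\mathcal R(p)\ge c_0\beta_*/4\gtrsim\rho$. ∎

### Proofs for the Corollaries

*Corollary 2.* Let $\psi(u)=u\log^2(e/u)$ for $u\le1$, and $\psi(u)=1$ for $u\ge1$. Then

$$\frac{rB_t}{n\Lambda_t^2}=\frac r{n\ell}\,\psi(\kappa np_t/\ell).$$

The function $\psi$ increases on $(0,1/e]$ and stays in $[1,4/e]$ afterwards, while $\psi(u)/u$ is nonincreasing. Hence $\psi(u)\le(2+u/\bar u)\psi(\bar u)$ for all $u,\bar u>0$.

Take $\bar u=\kappa n/(k\ell)=sn/(d\ell)$ and sum over cells. This gives

$$\rho(p)\le3\min\Big\{1,\frac d{n\ell}\psi(\bar u)\Big\}=3\rho^*.$$

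For the uniform table, (4) equals $\min\{1,kg(1/k)\}=\rho^*$, whatever the groups are. ∎

*Corollary 3.* For (a), only the second case of (5) needs checking. There, $s\ge\ell^2$ forces $d>n\ell$, so $\rho^*=\rho_0=1$. For (b), $\rho^*\to0$ exactly when $\psi(\bar u)\to0$, and $\bar u$ has the order of $s/\ell^2$. For (c), with $s$ bounded, (5) tends to zero exactly when $\max\{0,\log(d/n)\}=o(\ell)$. ∎

*Corollary 4.* With the table, apply Theorem 5 together with $\rho(p)\le3\rho^*\to0$. Without it, every $Q$ satisfying treatment overlap is possible, since the unknown table could be $p_t=q_t$. The problem is then that of Theorem 1 with one cell containing $d$ strata. Its error has order at least $\rho_0$, which is bounded away from zero. ∎
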